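# The Lowest Resolution Threshold of Prefiltered MUSIC for Two Close Sources in a Wide Angular Sector

Claude

*Autonomous unpublished manuscript*

**Abstract** This article asks how low the resolution threshold of the MUSIC algorithm can be made throughout an angular sector by one prefiltering matrix with orthonormal columns. The setting is a uniform linear array receiving two uncorrelated Gaussian sources of equal power in white noise, with the local resolution criterion of Kaveh and Barabell, in the limit of small separation Δ and many snapshots K. For a sector of T beamwidths and any number of beams, an explicit lower bound is derived and, for large T, attained within a factor 1 + O(T^{-1/3}). The threshold of the best bank of discrete prolate spheroidal sequences (DPSSs) is also found as T → ∞. In this limit the DPSS bank is never optimal. If KΔ² → 0, three beams have a threshold lower by the factor 135/16 (9.26 dB). Three beams remain optimal up to KΔ² = 64(5+3√3)/9. For larger fixed KΔ², the number of beams must grow and the factor is 45/16 (4.49 dB).

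## 1. Introduction

The MUSIC algorithm [2] is often applied to the outputs of n beams formed from N sensors. Having fewer beams shrinks the noise subspace, which lowers the signal to noise ratio needed to resolve two close sources. But if the sources are only known to lie in a sector, the beams must serve every direction in it. The customary choice is a bank of DPSSs [6], [7], because it collects the most energy from the sector.

Bassias and Chronopoulos [1] adapted the threshold of Kaveh and Barabell [3] to such a bank. Assuming that prefiltering leaves the normalized separation Δ unchanged, they obtained

$$\xi_T=\frac{20(n-2)}{A_gK\Delta^4}\left[1+\sqrt{1+\frac{K\Delta^2}{5(n-2)}}\right],\tag{1}$$

where $A_g$ is the array gain. The formula rewards few beams and high gain, and in a wide sector these conflict. This leads to the question studied here: which prefilter minimizes the largest threshold in the sector, and is it a DPSS bank?

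The closest earlier result is that of Lee and Wengrovitz [4], who derived the threshold for general beamformers and found the best one for a *known* source location (see also [5]). Other prefilter designs aim to preserve the Cramér–Rao bound [8], [9]. Recent resolution analyses [14], [15] do not optimize a prefilter. When physical sensors can be placed freely, clustered geometries are known to be favorable [10], [11]. They correspond to the three-point and three-interval designs for quadratic regression [12], [13]. We know of no earlier determination of the best threshold over a sector.

We show that no orthonormal prefilter can beat three subarrays, at the ends and the middle of the aperture, that together fill the fraction min(1, n/T) of it. In a wide sector this performance can be synthesized for every n, even n = 3. We also show that a DPSS bank, far inside its band, acts as a single central subarray. In that regime Δ in (1) has to be replaced by $A_g\Delta$. The narrow sectors simulated in [1] lie outside this regime.

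Section 2 gives the model and the definitions. Section 3 reviews the threshold at one direction and then treats the lower bound, its attainment, the DPSS banks and their comparison with the optimum. Section 4 gives numerical examples, and Section 5 concludes.

## 2. Model - Definitions

### 2.1 Signals and Sector

Let ω be the phase shift between adjacent sensors and put $u=N\omega/2$. The normalized sensor positions and the direction vector are

$$x_l=\frac{2l+1-N}{N},\qquad a(u)=N^{-1/2}\big(e^{jux_l}\big)_{l=0}^{N-1}.$$

We write $X=\operatorname{diag}(x_l)$. A beamwidth equals π in the variable u. The sector is $S=[-\pi T/2,\pi T/2]$, where $3\le T\le N$. Other centers are obtained by modulation.

Two sources lie at $u\pm\delta$. The K snapshots are independent, zero mean, circular Gaussian vectors with covariance

$$\xi\,a(u-\delta)a(u-\delta)^H+\xi\,a(u+\delta)a(u+\delta)^H+I.$$

Here ξ is the array signal to noise ratio. The separation used in (1) is $\Delta=2\delta/\sqrt3$.

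### 2.2 DPSS Banks

For $0<B<1/2$, the DPSS bank with parameters (n, B) consists of the n leading orthonormal eigenvectors of the matrix with entries $\sin[2\pi B(l-k)]/[\pi(l-k)]$. For $B=T/(2N)$ this matrix is

$$C=\frac1\pi\int_S a(u)a(u)^H\,du,\qquad 0\preceq C\preceq I,\qquad C_{ll}=T/N.\tag{2}$$

Put $\Omega=2\pi B$. We use Slepian's result [7] that the same vectors are the n leading eigenvectors of the symmetric tridiagonal matrix

$$J_{ll}=-(1-x_l^2)\cos\Omega,\qquad J_{l,l+1}=\tfrac12\big[1-(x_l+1/N)^2\big],\tag{3}$$

whose eigenvalues are simple. This is his commuting matrix multiplied by $4/N^2$, minus $\cos\Omega\,I$.

### 2.3 Prefiltered Data

A *prefilter* is an $N\times n$ matrix W with $W^HW=I$ and $3\le n\le N$. Each snapshot is multiplied by $W^H$. We write $P=WW^H$, $d=n-2$ and $f(u)=W^Ha(u)$. The null spectrum $\hat D(u)$ is the squared distance from $f(u)$ to the span of the two leading eigenvectors of the prefiltered sample covariance matrix.

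For k = 0, 1, 2 define

$$g_k(u)=\min\big\{\|W^Hp(X)a(u)\|^2:\ p\text{ monic of degree }k\big\}.\tag{4}$$

This is the squared distance from $f^{(k)}(u)$ to the span of the lower derivatives. In particular $g_0=A_g$.

Let $\Gamma(u)$ be the Gram matrix of the vectors $W^HX^ka(u)$, k = 0, 1, 2. Its leading principal minors are $g_0$, $g_0g_1$ and $g_0g_1g_2$. We call u *regular* if $\Gamma(u)$ is nonsingular. All but finitely many points of S are regular, because any three components of f are linearly independent analytic functions and so have a Wronskian that is not identically zero.

Adding columns to W cannot decrease $g_k$. For n = N we have

$$g_1=\tfrac13(1-N^{-2}),\qquad g_2=\tfrac4{45}(1-N^{-2})(1-4N^{-2}).\tag{5}$$

## 3. Resolution Threshold of MUSIC over an Angular Sector

### 3.1. Review of the Threshold at One Direction

Fix N, W and a regular u, and let

$$\delta\to0,\qquad K\to\infty,\qquad K\delta^2\to\kappa\in[0,\infty),\qquad K\delta^4\xi\to r\in(0,\infty).\tag{6}$$

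Limits in T are always taken after (6). The threshold (9) below is essentially that of [3], [4]. We derive it from a limit law, which also gives probabilities of resolution.

**Lemma 1.** *Under (6), the variables $\delta^{-4}\hat D(u+t\delta)$, t = −1, 0, 1, converge jointly in distribution to*

$$\mathcal D(t)=\Big\|\tfrac12(1-t^2)\sqrt{g_2}\,e+\sigma_1G_1+t\sigma_2G_2\Big\|^2,\qquad \sigma_1^2=\frac1{2r},\quad \sigma_2^2=\frac1{2r}+\frac{\kappa}{4r^2g_1}.\tag{7}$$

*Here e is a unit vector and $G_1,G_2$ are independent standard circular Gaussian vectors in $\mathbb C^d$.*

*Proof.* Put $f_0=[f(u+\delta)+f(u-\delta)]/2$ and $f_1=[f(u+\delta)-f(u-\delta)]/(2\delta)$. The prefiltered covariance is

$$\Sigma=I+2\xi(f_0f_0^H+\delta^2f_1f_1^H).$$

Its signal eigenvalues are $1+\ell_i$, with $\ell_1\sim2\xi g_0\to\infty$ and $\ell_2\sim2\xi\delta^2g_1$. By (6), $\ell_2$ is bounded away from zero. The leading eigenvector is $f_0/\|f_0\|+O(\delta^2)$, and

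$$f(u+t\delta)=f_0+t\delta f_1+\tfrac12(t^2-1)\delta^2f''(u)+O(\delta^3).$$

In a suitable eigenbasis, the two signal coordinates and the noise component of this vector are therefore

$$\sqrt{g_0}+o(1),\qquad \delta\big(t\sqrt{g_1}+o(1)\big),\qquad \delta^2\big(\tfrac12(t^2-1)\sqrt{g_2}\,e+o(1)\big).\tag{8}$$

In this basis write $\Sigma=\operatorname{diag}(\Theta,I_d)$, and write the sample covariance as $\hat\Sigma=\Sigma^{1/2}(I+E)\Sigma^{1/2}$. Then $E=O_P(K^{-1/2})$, and the $d\times2$ block $\sqrt K E_{21}$ converges in distribution to $[G_1,G_2]$.

We have $\hat\Sigma^{-1}-\Sigma^{-1}=o_P(1)$, and the two smallest eigenvalues of $\Sigma^{-1}$ stay away from 1. Hence, with probability tending to one, the sample signal subspace is the graph of a $d\times2$ matrix $Z=o_P(1)$. Its invariance means that

$$\hat\Sigma_{21}+\hat\Sigma_{22}Z=Z(\hat\Sigma_{11}+\hat\Sigma_{12}Z).$$

With $Y=Z\Theta^{1/2}$ this becomes

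$$Y(I-\Theta^{-1})=E_{21}+E_{22}Y\Theta^{-1}-YE_{11}-YE_{12}Z\Theta^{-1/2}=E_{21}+o_P(\|Y\|).$$

Thus column i of Z equals $\sqrt{1+\ell_i}/\ell_i$ times column i of $E_{21}+o_P(K^{-1/2})$. The distance from a vector $(v,w)$ to the graph is $(1+o_P(1))\|w-Zv\|$. Substituting (8) gives (7). ∎

The criterion of [3], applied to (7), is $\mathbb E\,\mathcal D(\pm1)\le\mathbb E\,\mathcal D(0)$. It holds exactly when

$$g_2\ge\frac{2d}r+\frac{\kappa d}{r^2g_1},\quad\text{that is,}\quad r\ge R_\kappa(d,g_1,g_2):=\frac d{g_2}+\sqrt{\frac{d^2}{g_2^2}+\frac{\kappa d}{g_1g_2}}.\tag{9}$$

The threshold is thus $\xi_T=R_\kappa/(K\delta^4)$. Formula (1) corresponds to $g_1=A_g/3$ and $g_2=4A_g/45$. The function $R_\kappa$ is nonincreasing in $g_1$ and $g_2$, and homogeneous of degree −1 in the pair.

We define the *sector threshold*

$$R(W)=\sup_{u\in S\text{ regular}}R_\kappa\big(n-2,g_1(u),g_2(u)\big).$$

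Let $R_{\rm opt}$ be its infimum over all prefilters, and let $R_{\rm DPSS}$ be its infimum over all DPSS banks, with both n and B free.

### 3.2. A Lower Bound for All Prefilters

For $0<m\le1$ and $0\le s\le1$, put $\alpha=m(1-s)$, $\beta=1-ms$ and

$$U(m,s)=\{|x|\le\alpha\}\cup\{\beta\le|x|\le1\}.$$

These three subarrays fill the fraction m of the aperture, with the share s at the ends. Their analogues of $g_1$ and $g_2$ are

$$H_1(m,s)=\frac12\int_Ux^2dx=\frac{\alpha^3+1-\beta^3}3,$$

$$H_2(m,s)=\frac12\int_U\Big(x^2-\frac{H_1}m\Big)^2dx=\frac{\alpha^5+1-\beta^5}5-\frac{H_1^2}m.$$

Define

$$R_n^*=\min_{0\le s\le1}R_\kappa\big(n-2,H_1(m,s),H_2(m,s)\big),\qquad m=\min(1,n/T).\tag{10}$$

**Theorem 1.** *For all $3\le T\le N$ and $\kappa\ge0$, every prefilter with n columns satisfies $R(W)\ge R_n^*$.*

*Proof.* If $n\ge T$, this follows from (5). Let $n<T$, and let $\bar g_k$ be the average of $g_k$ over S.

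We first prove a trace inequality of Berezin type [16]. Let $\psi(x)=c_1x^2+c_2(x^2-c)^2$, with $c_1,c_2\ge0$ and c real. We claim that for every $\tau\ge0$,

$$c_1\bar g_1+c_2\bar g_2\le\tau m+\frac12\int_{-1}^1(\psi-\tau)_+\,dx.\tag{11}$$

For real y put

$$D_1=\sqrt{c_1}(X+yI),\qquad D_2=\sqrt{c_2}\,[(X+yI)^2-cI],\qquad \Psi=D_1^2+D_2^2.$$

Write $D_i=O_i\Psi^{1/2}$, where the $O_i$ are real diagonal matrices with $O_1^2+O_2^2=I$. The matrix $P'=O_1PO_1+O_2PO_2$ satisfies $0\preceq P'\preceq I$ and $\operatorname{tr}P'=n$. By (2) and (4),

$$T(c_1\bar g_1+c_2\bar g_2)\le\sum_i\operatorname{tr}(PD_iCD_i)=\operatorname{tr}(P'\Psi^{1/2}C\Psi^{1/2}).$$

The matrix $\Psi^{1/2}C\Psi^{1/2}$ is unitarily similar to

$$C^{1/2}\Psi C^{1/2}\preceq\tau I+C^{1/2}(\Psi-\tau I)_+C^{1/2}.$$

The trace above is therefore at most

$$\tau n+\operatorname{tr}\big[C(\Psi-\tau I)_+\big]=\tau n+\frac TN\sum_l\big(\psi(x_l+y)-\tau\big)_+.$$

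Averaging over $|y|\le1/N$ proves (11).

Taking $\psi=x^2$ and $\tau=(1-m)^2$ gives $\bar g_1\le H_1(m,1)$. Now put

$$\gamma(s)=2H_1(m,s)/m-\alpha^2-\beta^2,$$

so that $\gamma(0)<0<\gamma(1)$. Let s be the smallest number in [0, 1] with $\gamma(s)\ge0$ and $H_1(m,s)\ge\bar g_1$. It exists and is positive. By continuity one of the two conditions is an equality, so $\gamma\,(H_1-\bar g_1)=0$.

For this s take

$$\psi(x)=\gamma x^2+(x^2-H_1/m)^2=(x^2-\alpha^2)(x^2-\beta^2)+\tau,\qquad\tau=\psi(\alpha)\ge0.$$

Then $\psi\ge\tau$ on U and $\psi\le\tau$ on the rest of [−1, 1]. So (11) gives

$$\gamma\bar g_1+\bar g_2\le\frac12\int_U\psi\,dx=\gamma H_1+H_2.$$

Hence $\bar g_1\le H_1$ and $\bar g_2\le H_2$ for the same s.

Finally, suppose that $r=R(W)$ is finite. Average the first inequality in (9) over S. Jensen's inequality gives $H_2\ge2d/r+\kappa d/(r^2H_1)$, and so $r\ge R_n^*$. ∎

### 3.3. Prefilters that Attain the Bound

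In this subsection $\eta=T^{-1/3}$, $N_0=\lceil T\rceil$, T is sufficiently large, and all implied constants are absolute. We first form a virtual array, as in array interpolation [17], but with exactly orthonormal weights.

**Lemma 2.** *There are orthonormal vectors $v_0,\dots,v_{N_0-1}\in\mathbb C^N$, a number $L=T(1+O(\eta))$, and positions $y_i=y_0+2i/L$ with $y_0=-1+O(\eta)$, such that*

$$\sqrt L\,v_i^HX^ka(u)=y_i^ke^{juy_i}+O(\eta)\qquad(u\in S,\ k=0,1,2).\tag{12}$$

*Proof.* Let L be the least odd integer with $L\ge(1+\eta)T$. If $L>N$, replace L by N and take the first $N_0$ physical sensors. Otherwise put

$$y_i=\frac{2i+1-N_0}L,\qquad v_i=L^{-1/2}\sum_{|h|<L/2}e^{-j\pi hy_i}\,a(\pi h).$$

The vectors $a(\pi h)$ in the sum are orthonormal, and hence so are the $v_i$. We have

$$a(\pi h)^Ha(u)=\frac{(-1)^h\sin u}{N\sin((u-\pi h)/N)}.$$

Subtracting the Fourier series of $y\mapsto e^{juy}$ on (−1, 1), we obtain

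$$\sqrt L\,v_i^Ha(u)-e^{juy_i}=\sin u\sum_{h\in\mathbb Z}\big(-e^{j\pi y_i}\big)^hc_h(u).\tag{13}$$

Here, with $t=u-\pi h$,

$$c_h=\varphi(t):=\frac1{N\sin(t/N)}-\frac1t\quad(|h|<L/2),\qquad c_h=-\frac1t\quad(|h|>L/2).$$

Put $\mu=\pi(L-T)/2\ge\eta T$. For $u\in S$ we have $|t|\le\pi N-\mu$ in the first range and $|t|\ge\mu$ in the second. The function $\csc z-1/z$ is analytic on (−π, π) with simple poles at the ends. Therefore

$$\varphi^{(k)}(t)=O\big((\pi N-|t|)^{-k-1}\big),\qquad k\le3.$$

It follows that for $k\le2$ the sequence $h\mapsto c_h^{(k)}(u)$ has supremum and total variation $O(1/\mu)$.

Since $|y_i|\le1/(1+\eta)$, the partial sums of $(-e^{j\pi y_i})^h$ are $O(1/\eta)$. Summation by parts bounds (13) and its first two derivatives by $O(1/(\eta\mu))=O(\eta)$. This gives (12). ∎

**Theorem 2.** *For all sufficiently large T, all $N\ge T$, $3\le n\le N$ and $\kappa\ge0$, there is a prefilter with n columns for which every $u\in S$ is regular and*

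$$R(W)\le\big(1+O(T^{-1/3})\big)R_n^*.$$

*Consequently $R_{\rm opt}=(1+O(T^{-1/3}))\min_nR_n^*$.*

*Proof.* Let s be a minimizer in (10). We always have $H_2\le H_1\le m$, and $H_2/m$ is the variance of $x^2$ on U. On $U(m,1/2)$, the mean of $x^2$ is at most 1/12 on the central half and at least 7/12 on the other half. Hence $H_2(m,1/2)\ge m/16$. It follows that

$$H_2(m,s)\ge m/256,$$

since otherwise both $1/H_2$ and $1/(H_1H_2)$ would be larger at s than at 1/2.

Let M be the $3\times3$ moment matrix of the uniform probability distribution on $U(m,s)$. Its leading principal minors are 1, $H_1/m$ and $H_1H_2/m^2$, and they are bounded below by absolute constants. It therefore suffices to arrange that

$$\Gamma(u)=m\big(M+O(\eta)\big)\qquad(u\in S),\tag{14}$$

which gives $g_k=H_k(1+O(\eta))$. We may assume $n\le N_0$. For larger n we append orthonormal columns to the design for $n=N_0$.

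*Case $n>\sqrt T$.* Take as columns the first $\lfloor ns/2\rfloor$ vectors $v_i$, the last $\lfloor ns/2\rfloor$, and the required number of consecutive ones from the middle. By (12),

$$\Gamma_{kk'}=L^{-1}\sum_{i\text{ chosen}}\big(y_i^{k+k'}+O(\eta)\big).$$

Since $y_i=-1+2i/T+O(\eta)$ and $1/n\le\eta$, this Riemann sum gives (14).

*Case $n\le\sqrt T$.* Selecting sensors would restrict s to multiples of 1/n. We use instead a discrete Fourier transform followed by delays, a standard paraunitary structure [18]. Put

$$i_{-1}=0,\quad i_0=\lfloor N_0/2\rfloor,\quad i_1=N_0-n,\qquad s_{\pm1}=s/2,\quad s_0=1-s,\qquad\zeta=e^{2\pi j/n},$$

and take the columns

$$w_p=\sum_{q=-1}^1\sqrt{s_q}\,\zeta^{-pq}\,v_{i_q+p},\qquad p=0,\dots,n-1.\tag{15}$$

They use disjoint triples of the $v_i$, so they are orthonormal. By (12), with $0^0=1$,

$$\sqrt L\,w_p^HX^ka(u)=e^{2jpu/L}\sum_q\sqrt{s_q}\,\zeta^{pq}q^ke^{juy_{i_q}}+O(\eta).$$

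The numbers −1, 0, 1 are distinct modulo n, so the cross terms vanish on summing over p. Thus

$$\Gamma_{kk'}=\frac nL\Big(\sum_qs_qq^{k+k'}+O(\eta)\Big).$$

Since $m\le\eta$, this is (14). ∎

### 3.4. Resolution Threshold for the DPSS Banks

For $|u|\le\pi N/2$, let $b=\big||u|-\pi NB\big|/\pi$ be the distance from u to the DPSS band edge, in beamwidths. The next lemma is a semiclassical statement, in the spirit of the asymptotics in [7].

**Lemma 3.** *Consider any sequence of DPSS banks and regular directions with $b\to\infty$, and put $A=g_0(u)$.*

*(a) For k = 1, 2, we have $g_k=H_k(A,0)+o(1)$ if $|u|<\pi NB$, and $g_k=H_k(A,1)+o(1)$ if $|u|>\pi NB$. In both cases $g_2\le4A/45+o(1)$.*

*(b) If $A\to0$, then for each $\varepsilon\in(0,1)$ we eventually have $g_2\le2\varepsilon^2A+O_\varepsilon(n/b^2)$.*

*Proof.* Note that $N\ge2b\to\infty$. Put $\omega=2u/N$, $\nu=\cos\omega-\cos\Omega$, $Q=I-J/\nu$ and $a=a(u)$.

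Let χ be twice continuously differentiable on $|x|\le1+1/N$, and put $\Phi_l(t)=[1-(x_l+t)^2]\chi(x_l+2t)$. By (3),

$$(J\chi(X)a)_l=a_l\Big[\tfrac12\Phi_l(1/N)e^{j\omega}+\tfrac12\Phi_l(-1/N)e^{-j\omega}-\Phi_l(0)\cos\Omega\Big].$$

This also holds at the end sensors, where the coefficient of the missing neighbor vanishes. By Taylor's formula the bracket equals

$$\nu\Phi_l(0)+O\big((N^{-1}|\sin\omega|+N^{-2})\|\chi\|_{C^2}\big).$$

Moreover,

$$|\nu|=2\sin\frac{|\omega|+\Omega}2\,\sin\frac{\big||\omega|-\Omega\big|}2.$$

The second sine is at least $2b/N$. The first is at least the second, and at least $|\sin\omega|/2$ by concavity. Hence, in Euclidean norm,

$$Q\chi(X)a=X^2\chi(X)a+O(\|\chi\|_{C^2}/b).\tag{16}$$

By Section 2.2, $P=\mathbf 1_{\mathcal I}(Q)$ for a half-line $\mathcal I$. It has the form $(-\infty,c]$ inside the band and $[c,\infty)$ outside. By passing to subsequences, we may assume that one case holds throughout and that c converges in $[-\infty,\infty]$.

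(a) Let $v=X^ka$ with $k\le2$. For nonreal z, apply (16) to $\chi=x^k/(x^2-z)$ and multiply by $(Q-zI)^{-1}$. This gives

$$F(Q)v=F(X^2)v+o(1)\tag{17}$$

for $F(t)=1/(t-z)$. By uniform approximation, (17) holds for every continuous F vanishing at infinity.

Given $\varepsilon>0$, choose a continuous, compactly supported function $0\le G\le1$ that vanishes near the limit of c and satisfies $\int_{-1}^1(1-G(x^2))^2dx<\varepsilon^2$. Eventually $F=\mathbf 1_{\mathcal I}G$ is a fixed continuous function, and $|\mathbf 1_{\mathcal I}-F|\le1-G$. Also, by (17),

$$\|(I-G(Q))v\|=\|(I-G(X^2))v\|+o(1)\le\varepsilon+o(1).$$

So (17) extends to $\mathbf 1_{\mathcal I}$, and

$$\Gamma_{kk'}=\frac12\int_{-1}^1\mathbf 1_{\mathcal I}(x^2)\,x^{k+k'}dx+o(1).\tag{18}$$

The entry $\Gamma_{00}=A$ identifies the set of integration, up to measure o(1), as $U(A,0)$ inside the band and $U(A,1)$ outside. If A stays away from zero, the formulas for $g_k$ follow by taking ratios of minors. If $A\to0$, both sides tend to zero, since $g_k\le\Gamma_{kk}$. Finally,

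$$H_2(A,0)=\frac{4A^5}{45},\qquad H_2(A,1)=A\Big[\frac{A^2(1-A/2)^2}3+\frac{A^4}{180}\Big],$$

and both are at most $4A/45$.

(b) Put $z_0=0$ inside the band and $z_0=1$ outside. By (18) and $A\to0$, eventually $c\le\varepsilon$ in the first case and $c\ge1-\varepsilon$ in the second.

Let w be a column of W, with $Qw=zw$. Either $|z-z_0|\le\varepsilon$, or z lies at distance $|z-z_0|>\varepsilon$ from [0, 1]. In the latter case, $\chi=(z-z_0)/(x^2-z)$ has $\|\chi\|_{C^2}=O_\varepsilon(1)$, and (16) gives

$$0=w^H(Q-zI)\chi(X)a=(z-z_0)w^Ha+O_\varepsilon(1/b).$$

Summing over the columns gives

$$\|P(Q-z_0I)a\|^2\le\varepsilon^2A+O_\varepsilon(n/b^2).$$

Now use $g_2\le\|P(X^2-z_0I)a\|^2$ and (16) with χ = 1. ∎

Far inside the band, part (a) gives $g_1=A_g^3/3+o(1)$ and $g_2=4A_g^5/45+o(1)$. When $A_g$ stays away from zero, (9) is therefore asymptotic to (1) with Δ replaced by $A_g\Delta$. The bank loses aperture in proportion to the gain it loses.

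**Theorem 3.** *As $T\to\infty$, uniformly in $N\ge T$ and $\kappa\ge0$,*

$$R_{\rm DPSS}=(1+o(1))\,\frac{45T}4\left[1+\sqrt{1+\frac{4\kappa}{15T}}\right].\tag{19}$$

*This value is attained with $n=(1+o(1))T$.*

*Proof.* The main term of (19) is $R_\kappa(T,1/3,4/45)$.

*Lower bound.* Take any sequence of banks with $T\to\infty$. We have $\int_Sg_0\,du=\pi\operatorname{tr}(PC)\le\pi n$, and the directions with $b<T^{2/3}$ have measure o(T). So there is a regular $u\in S$ with

$$b\ge T^{2/3},\qquad A\le(1+o(1))\,n/T.$$

After passing to a subsequence, Lemma 3 gives one of the following at this u:

- (i) n/T is bounded away from zero, and $d/g_2\ge(1-o(1))\,45T/4$, by part (a);
- (ii) $n/T\to0$, and $g_2=o(n/T)$ by part (b), so that $d/(Tg_2)\to\infty$ because $d\ge n/3$.

Since $g_1\le1/3$, the lower bound follows from (9).

*Upper bound.* Fix $\varepsilon>0$ and put $n=\lceil(1+\varepsilon)^2T\rceil+1$. If $n\ge N$, use all N sequences and (5). Otherwise take $B=T/(2N)$.

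Multiply $e^{jux}$ by a smooth function equal to 1 on [−1, 1] and supported in $(-1-\varepsilon,1+\varepsilon)$. Expanding in a Fourier series on the latter interval gives

$$a(u)=\sum_{h\in\mathbb Z}c_h(u)\,a(u_h),\qquad u_h=\frac{\pi h}{1+\varepsilon},\qquad c_h(u)=O_\varepsilon\big((1+|u-u_h|)^{-2}\big).$$

At most n terms have $|u_h|\le(1+\varepsilon)\pi T/2$. The others contribute $O_\varepsilon(1/T)$ on S. The leading eigenvectors of C minimize $\int_S\|(I-P)a\|^2du$ among projectors of rank at most n. For the DPSS bank this integral is therefore $O_\varepsilon(1/T)$.

Every derivative of $(I-P)a(u)$ has norm at most 1. Hence this function tends to zero uniformly on S, and by Taylor's formula so do its first two derivatives. Thus $g_1\to1/3$ and $g_2\to4/45$ uniformly on S. Now let $\varepsilon\to0$. ∎

### 3.5. Comparison of the Two Thresholds

**Theorem 4.** *Let $T\to\infty$, with arbitrary $N\ge T$.*

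*(a) For fixed $\kappa\ge0$, put $z=2+\sqrt{4+3\kappa}$. Then*

$$\frac{R_{\rm opt}}T\to\min\Big\{\frac{z^2}{2(z-1)},\,8\Big\},\qquad\frac{R_{\rm DPSS}}T\to\frac{45}2.\tag{20}$$

*(b) Put $\kappa_c=16(5+3\sqrt3)/3$. For fixed $\kappa<\kappa_c$, every sequence of prefilters with $R(W)/R_{\rm opt}\to1$ eventually has n = 3. For fixed $\kappa>\kappa_c$, every such sequence has $n\to\infty$.*

*(c) For all sufficiently large T and all $\kappa\ge0$, $R_{\rm opt}\le0.99\,R_{\rm DPSS}$.*

*Proof.* Define

$$\Lambda_n=\min_{0<v<1}R_\kappa\big(n-2,\,nv,\,nv(1-v)\big).$$

With $v=H_1/m$, the inequality $x^4\le x^2$ gives $H_2\le mv(1-v)$. Since $m\le n/T$, it follows that

$$R_n^*\ge T\Lambda_n.\tag{21}$$

For fixed n and s we have $H_1/m\to s$ and $H_2/m\to s(1-s)$. Theorems 1 and 2 therefore give $R_{\rm opt}/T\to\inf_n\Lambda_n$. The bound $\Lambda_n\ge8(n-2)/n$ and the choice v = 1/2 show that $\Lambda_n\to8$.

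By (9), $\Lambda_n\le\lambda$ holds exactly when some v satisfies

$$\kappa\le\lambda v\Big[(h-2)n+2h+\frac{4h}{n-2}\Big],\qquad h=\lambda v(1-v).\tag{22}$$

If $\lambda\le8$, then $0<h\le2$, and the bracket is strictly decreasing in n. Hence $\Lambda_n\le8$ implies $\Lambda_3<\Lambda_4<\dots<\Lambda_n$. In particular, $\inf_n\Lambda_n=\min(\Lambda_3,8)$.

For n = 3, put $y=3\lambda v$. Then (22) reads

$$\frac1{3\lambda}\le\frac1y-\frac2{y^2}-\frac\kappa{y^3}.$$

The right side is concave in 1/y. Its maximum is $2(z-1)/(3z^2)$, attained at y = z. Thus

$$\Lambda_3=\frac{z^2}{2(z-1)},\qquad\text{attained at }v=\frac{2(z-1)}{3z}.\tag{23}$$

Together with (19), this proves (a).

The value $\Lambda_3$ increases with κ, and equals 8 at $z=8+4\sqrt3$, that is, at $\kappa_c$. Below $\kappa_c$, every $n\ge4$ has $\Lambda_n\ge\min(\Lambda_4,8)>\Lambda_3$. Above $\kappa_c$, every $\Lambda_n$ exceeds 8. With (21), this proves (b).

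For (c), take $n=\lceil2T/3\rceil$ and s = 1/2. In the limit,

$$m=\frac23,\qquad H_1=\frac{20}{81},\qquad H_2=\frac{908}{10935}.$$

Hence $m/H_2<8.03$ and $m/(H_1H_2)<32.52$. The corresponding values in (19) are 11.25 and 33.75. By (9), the ratio of the thresholds is at most $\sqrt{32.52/33.75}+o(1)<0.99$, uniformly in κ. ∎

So far resolution has been judged by means. The factor $45/16=(45/2)/8$ remains available when high probability is required. Let $\Pi(u)$ be the probability that both $\mathcal D(1)$ and $\mathcal D(-1)$ are less than $\mathcal D(0)$. Ties have probability zero, so by Lemma 1 this is the limiting probability of resolution.

**Corollary.** *Let $T\to\infty$, $\kappa=o(T)$ and $r=\lambda T$, with λ fixed and $8<\lambda<45/2$. There are prefilters for which $\inf\Pi(u)\to1$, while every sequence of DPSS banks has $\inf\Pi(u)\to0$. The infima are over regular $u\in S$.*

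*Proof.* Put $\vartheta=g_2/(4d\sigma_2^2)$. By (7),

$$\frac{\mathcal D(0)-\mathcal D(\pm1)}{d\sigma_2^2}=\vartheta-\frac{\|G_2\|^2}d+\frac{2\sigma_1}{\sigma_2}\operatorname{Re}\Big[\sqrt{\frac\vartheta d}\,e^HG_1\mp\frac{G_1^HG_2}d\Big].\tag{24}$$

This has mean $\vartheta-1$ and variance at most $(3+2\vartheta)/d$.

Choose $n\to\infty$ with $n=o(T)$ and $\kappa=o(n)$. Taking s = 1/2 in (10), Theorem 2 gives prefilters with $R(W)\le(8+o(1))T$. The ratio $\vartheta/r$ is nondecreasing in r, and ϑ = 1 at the threshold (9). Hence $\vartheta\ge\lambda/8-o(1)$ throughout S. Chebyshev's inequality gives the first claim.

For DPSS banks, use the direction found in the proof of Theorem 3 and the bound $\vartheta\le rg_2/(2d)$. In case (i), $d\to\infty$ and $\limsup\vartheta\le2\lambda/45<1$, so Chebyshev's inequality applies again. In case (ii), $\vartheta\to0$. Averaging the two signs in (24) shows that resolution requires

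$$\|G_2\|^2/d<\vartheta+2\sqrt\vartheta\,|e^HG_1|.$$

The probability of this event tends to zero, uniformly in d. ∎

## 4. Numerical Results

The numbers in this section are evaluations of the formulas above. No simulations are reported.

Table 1 gives the limits (20). The share s in its first four rows comes from (23) and is the one to use in the three-beam design (15).

TABLE 1
Optimal Sector Threshold and Gain over the Best DPSS Bank as T → ∞

| KΔ² = 4κ/3 | Beams | Share s | $R_{\rm opt}/T$ | Gain (dB) |
|---|---|---|---|---|
| 0 | 3 | 1/2 | 8/3 | 9.26 |
| 16/3 | 3 | 5/9 | 18/5 | 7.96 |
| 20 | 3 | 16/27 | 81/16 | 6.48 |
| 128/3 | 3 | 11/18 | 72/11 | 5.36 |
| fixed, above $4\kappa_c/3\approx72.5$ | → ∞ | 1/2 | 8 | 4.49 |

For a finite example, take N = T = 16 and κ = 0. Unfiltered MUSIC has R ≈ 321.3 by (5). Keeping only sensors 0, 7, 8 and 15 gives $g_2=49/1024$ at every direction. Then R ≈ 83.6, which is 5.85 dB lower. By (21), no four-beam prefilter has R below 64, and no prefilter has R below 128/3.

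The lower bound also limits the range of (1). With n = 3, $A_g=1$ and κ = 0, that formula gives r = 45/2. Since $R(W)\ge8T/3$, no prefilter can maintain this value across more than 135/16 beamwidths.

The criterion used here is local, and the designs of Section 3.3 can have high sidelobes. For $n\ge4$, exact two-source ambiguities can be removed at arbitrarily small cost. Indeed, for three distinct directions modulo πN, dependence of their prefiltered vectors has real codimension $2(n-2)\ge4$ in W. The directions supply only three parameters, so almost every W has no dependent triple. A small perturbation followed by orthonormalization changes R(W) arbitrarily little, because every point of S is regular. Thus four beams give the limiting gain 45/8 (7.50 dB) at κ = 0 without exact ambiguities. This argument does not control near ambiguities at a finite signal to noise ratio.

## 5. Conclusions

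For two close, uncorrelated sources of equal power in white noise, the sector threshold of MUSIC with any orthonormal n-beam prefilter is at least the three-subarray value (10). This value is asymptotically attained in wide sectors. The best DPSS bank has the larger threshold (19), although it collects the most energy for its size. For fixed KΔ², its limiting loss lies between 4.49 dB and 9.26 dB, and the optimal number of beams jumps from three to an unbounded number at $K\Delta^2=64(5+3\sqrt3)/9$. The optimum under additional constraints on sidelobes or on rejection outside the sector remains open.

## References

[1] A. Bassias and A. Chronopoulos, "Statistical performance analysis of the MUSIC algorithm in angular sectors," arXiv:1601.05940.

[2] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, vol. 34, pp. 276–280, 1986.

[3] M. Kaveh and A. J. Barabell, "The statistical performance of the MUSIC and the minimum-norm algorithms in resolving plane waves in noise," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, pp. 331–341, 1986.

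[4] H. B. Lee and M. S. Wengrovitz, "Resolution threshold of beamspace MUSIC for two closely spaced emitters," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 38, pp. 1545–1559, 1990.

[5] H. Commin and A. Manikas, "The figure of merit 'C' for comparing superresolution direction-finding algorithms," *Sensor Signal Processing for Defence*, 2010.

[6] P. Forster and G. Vezzosi, "Application of spheroidal sequences to array processing," *Proc. ICASSP*, 1987.

[7] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case," *Bell Syst. Tech. J.*, vol. 57, pp. 1371–1430, 1978.

[8] S. Anderson, "On optimal dimension reduction for sensor array signal processing," *Signal Processing*, vol. 30, pp. 245–256, 1993.

[9] Y. Zhang, Y. Ge, B. Clerckx and T. Y. Al-Naffouri, "How many RF chains does a microwave linear analog computer (MiLAC) need to match the fully-digital Cramér–Rao bound?" arXiv:2606.23986.

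[10] C. Chambers et al., "Temporal and spatial sampling influence on the estimates of superimposed narrowband signals: When less can mean more," *IEEE Trans. Signal Process.*, vol. 44, pp. 3085–3098, 1996.

[11] A. B. Gershman and J. F. Böhme, "A note on most favorable array geometries for DOA estimation and array interpolation," *IEEE Signal Process. Lett.*, vol. 4, pp. 232–235, 1997.

[12] J. Kiefer and J. Wolfowitz, "Optimum designs in regression problems," *Ann. Math. Statist.*, vol. 30, pp. 271–294, 1959.

[13] T. Reuter and R. Schwabe, "Optimal subsampling design for polynomial regression in one covariate," *Statistical Papers*, vol. 64, 2023.

[14] D. Schenck, X. Mestre and M. Pesavento, "Probability of resolution of MUSIC and g-MUSIC: An asymptotic approach," arXiv:2106.08738.

[15] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," arXiv:1709.03146.

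[16] F. A. Berezin, "Covariant and contravariant symbols of operators," *Math. USSR Izvestiya*, vol. 6, pp. 1117–1151, 1972.

[17] B. Friedlander, "The root-MUSIC algorithm for direction finding with interpolated arrays," *Signal Processing*, vol. 30, pp. 15–29, 1993.

[18] P. P. Vaidyanathan, *Multirate Systems and Filter Banks*, Prentice Hall, 1993.
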